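\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Broad Match Bid Optimization by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broad match bid buys a query together with the queries that depend on it,
whether or not those are profitable. Even Dar, Mansour, Mirrokni, Muthukrishnan
and Nadav studied the query language, in which every query may receive a broad
bid and the winning sets are those closed under dependency. They showed that one
can compute in polynomial time a bid of maximum profit and, given a budget, two
throttled campaigns of maximum value.

We derive both statements from one short lemma: if all fractional coordinates of
\emph{any} optimal solution of the natural linear program are replaced by their
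spend-weighted average, the solution stays optimal. The proof uses no extreme
points, total unimodularity, flows or duality. Its only outside ingredient is
that linear programs can be solved in polynomial time.

We also obtain, without linear programming, their randomized
$\frac16$-approximation for the keyword language. As in their work, each query
can be won through at most two keywords, and the cost of an optimal bid is at
most a quarter of its value.
\end{abstract}

\noindent\textbf{Keywords:} Sponsored Search, Broad Match, Maximum Closure,
Budget Constraints

\section{Introduction}

In sponsored search, \emph{users} issue queries, \emph{advertisers} bid for
their clicks, and a \emph{search engine} decides which bids apply to which
queries. Under \emph{broad match}, a bid on one phrase is extended to its
variants. This saves the advertiser from listing them, but it ties her decisions
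together. A bid that wins a profitable query may also win others on which she
loses money.

How should she bid under such dependencies? Even Dar, Mansour, Mirrokni,
Muthukrishnan and Nadav~\cite{EMMMN} asked this question for two bidding
languages. Their main result solves the problem exactly in the \emph{query
language}, where any query may carry a broad bid. It has two parts: a bid of
maximum profit can be found in polynomial time, and so can two
budget-constrained campaigns that attain the maximum value under a given budget.
They prove the first part by total unimodularity, and again by flows and
duality. The second part takes most of the work. They choose a basic optimal
solution of a linear program (LP), form a graph from its tight constraints, show
that this graph is a forest, and count equations in each component. The outcome
is that all fractional coordinates are equal.

Our observation is that one need not find a solution whose fractional
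coordinates are equal, because one can make them equal. We contribute the
following.

\begin{enumerate}
\item In the query language model of~\cite{EMMMN}, recalled in
Section~\ref{sec:model}, we prove both parts from a single averaging step
(Lemma~\ref{lem:avg}). Let $x$ be an arbitrary optimal solution of the relevant
LP. Without a budget, it is optimal to bid on $\{q: x_q>0\}$
(Theorem~\ref{thm:profit}). With a budget, it is optimal to run one campaign on
$\{q: x_q=1\}$ and one on $\{q: 0<x_q<1\}$ (Theorem~\ref{thm:budget}).

\item In the \emph{keyword language}, where only some queries may carry bids, we
remove the LP from the approximation algorithm of~\cite{EMMMN}. Each keyword
chooses its bid on its own and then tosses a coin. This earns $\frac16$ of the
optimal profit in expectation, provided each query can be won through at most
two keywords and an optimal bid costs at most a quarter of its value
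(Theorem~\ref{thm:keyword}).
\end{enumerate}

These guarantees are due to~\cite{EMMMN}; what we offer is the proofs. We do not
revisit the hardness results of that paper.

The underlying optimization problems have a long history. Without a budget, the
query language problem is the maximum-weight closure problem, which
Picard~\cite{Picard} reduced to minimum cut. That reduction and the folklore
rounding of the LP at a random threshold are both very short, but neither yields
the two campaigns by itself. With a budget, the LP is the relaxation of the
precedence-constrained knapsack problem. There are two established ways to see
that it has an optimum with at most one distinct fractional value.

The first is parametric. Chicoisne et al.~\cite{CEGMR} put a Lagrange multiplier
on the budget and interpolate between nested optimal closures. Dose, Furini and
Locatelli~\cite{DFL} describe the optimum through a sequence of blocks ordered
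by their ratio of profit to weight.

The second studies extreme points. Bienstock and Zuckerberg~\cite{BZ} bound the
number of distinct fractional values by the number of side constraints. Yang and
Yang~\cite{YY} prove an analogue for monotone functions, using level sets and
extreme points of sets of measures. The result also follows from the face
structure of the order polytope~\cite{Stanley}, in particular from its edges
(see~\cite[Theorem~4]{Lee}). The shortest version we know is the standard
perturbation argument: at a vertex with two distinct fractional values, one
could move the two groups of coordinates against each other while keeping the
spend fixed.

Both ways first produce a special optimum, by a parametric decomposition or by
passing to a vertex, and then analyze it. Our proof drops that stage. It applies
a closed formula to whichever optimum the solver returns, and the profit theorem
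is the case in which the budget constraint is vacuous. One step of it is
textbook material: a feasible point is optimal if it keeps tight every
constraint that is tight at some optimum. Forcing groups of variables to be
equal is also a feature of the algorithm of~\cite{BZ}. We are not aware of an
earlier proof that averages all the fractional coordinates at once.

\section{Model}\label{sec:model}

We use the posted-price model of~\cite{EMMMN}.

\medskip\noindent\textbf{The Advertiser.}
Each query $q$ in a finite set $Q$ has a value per click $v(q)$, a cost per
click $c(q)$ and an expected number of clicks $n(q)$. All are nonnegative
rationals. The value, cost and profit of a set $T\subseteq Q$ are
\[
V(T)=\sum_{q\in T}v(q)n(q),\qquad C(T)=\sum_{q\in T}c(q)n(q),\qquad
u(T)=V(T)-C(T).
\]
We write $w(q)=u(\{q\})$, which may be negative.

\medskip\noindent\textbf{Bidding languages.}
The input specifies which queries match which phrases broadly, and every query
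matches itself. A broad bid of $p$ on $s$ wins each query $q$ that matches $s$
and has $c(q)\le p$. An exact bid on $s$ can win only $s$. The advertiser's
\emph{winning set} is the union of the sets won by her individual bids. In the
\emph{query language} she may place a broad bid on any query, and no exact bids.
In the \emph{keyword language} she may place one bid, broad or exact, on each
member of a given set $S\subseteq Q$.

\medskip\noindent\textbf{Query dependencies.}
For the query language, let
\[
\mathcal C=\{(q',q): q\text{ matches }q'\text{ and }c(q)\le c(q')\}.
\]
Call $T$ \emph{closed} if $q'\in T$ and $(q',q)\in\mathcal C$ imply $q\in T$. It
is part of the model of~\cite{EMMMN} that winning $q'$ entails winning $q$ for
these pairs, so every winning set is closed. (This is automatic when matching is
transitive, as containment of words is.)

To \emph{bid on $T$} means to place the broad bid $c(q)$ on each $q\in T$. This
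wins all of $T$, and every query it wins depends on a member of $T$. In
particular it wins exactly $T$ when $T$ is closed. Thus the winning sets are
precisely the closed sets.

\medskip\noindent\textbf{Budget-constrained campaigns.}
A campaign is a bid together with a budget $\beta$. If it serves the set $T$ of
queries, throttling gives it the fraction $\min\{1,\beta/C(T)\}$ of the clicks
of each of them. The fraction is $1$ if $C(T)=0$. When two campaigns run, a
query that the first wins in full is served by, and charged to, the first alone.
This is the accounting used in the proof of~\cite[Theorem~5.4]{EMMMN}.

\section{Bidding in the query language}\label{sec:query}

One linear program covers both objectives. Given $f\in\mathbb Q^Q$,
$a\in\mathbb Q_{\ge0}^Q$ and a rational $B\ge0$, consider
\begin{equation}\label{lp}
\begin{aligned}
\mathrm{LP}(f,a,B):\qquad \max\ & f\cdot x\\
\text{subject to}\quad & x_{q'}\le x_q &&\text{for }(q',q)\in\mathcal C,\\
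& 0\le x_q\le 1 &&\text{for }q\in Q,\\
& a\cdot x\le B.
\end{aligned}
\end{equation}
The feasible region is compact and contains $0$, so an optimum exists. We use
one outside fact: if a rational linear program has an optimal solution, then
some optimal solution can be found in time polynomial in the size of the
input~\cite{Khachiyan}.

\begin{lemma}[Averaging]\label{lem:avg}
Let $x$ be any optimal solution of~\eqref{lp}. Put
\[
F=\{q: 0<x_q<1\},\qquad
X=\frac{\sum_{q\in F}a_qx_q}{\sum_{q\in F}a_q},
\]
with $X=1$ if the denominator is zero. Let $y$ equal $X$ on $F$ and agree with
$x$ elsewhere. Then $y$ is also optimal.
\end{lemma}

\begin{proof}
We obtain $y$ by applying to each coordinate the nondecreasing map that fixes
$0$ and $1$ and sends $(0,1)$ to $X\in[0,1]$. Also $a\cdot y=a\cdot x$, by the
choice of $X$. So $y$ is feasible.

Every constraint that is tight at $x$ is tight at $y$, since equal coordinates
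stay equal, zeros and ones are unchanged, and $a\cdot y=a\cdot x$. Hence
$x+\varepsilon(x-y)$ is feasible for small $\varepsilon>0$: the tight
constraints stay tight, and the others have slack. As $x$ is optimal,
$f\cdot(x-y)\le0$.
\end{proof}

\begin{theorem}\label{thm:profit}
In the query language, a bid of maximum profit can be computed in polynomial
time. Namely, take any optimal solution $x$ of $\mathrm{LP}(w,0,0)$ and bid on
$T=\{q: x_q>0\}$.
\end{theorem}

\begin{proof}
The feasible $0$--$1$ vectors of this LP are the indicators of the closed sets,
and their objective values are the profits of those sets. Since $a=0$, we have
$X=1$, and Lemma~\ref{lem:avg} says that the indicator of $T$ is optimal. So $T$
is a winning set of maximum profit.
\end{proof}

\noindent\textbf{Remark.}
The faster $O(|Q|^3)$ running time in~\cite{EMMMN} comes from a variant of
Picard's reduction~\cite{Picard}. We recall the reduction for completeness; we
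neither simplify it nor use it. Join a source to each $q$ with $w(q)>0$ by an
arc of capacity $w(q)$. Join each $q$ with $w(q)<0$ to a sink by an arc of
capacity $-w(q)$. Make each pair in $\mathcal C$ an arc of infinite capacity.
The cut with the queries $T$ on the source side is finite exactly when $T$ is
closed, and its capacity is then $\sum_q\max\{w(q),0\}-u(T)$. A minimum cut
takes $O(|Q|^3)$ arithmetic operations~\cite{GT}.

\section{Budget Constraints}\label{sec:budget}

The advertiser now maximizes her expected value while keeping her expected spend
at most $B$. Put $f_q=v(q)n(q)$ and $a_q=c(q)n(q)$. The optimum of
$\mathrm{LP}(f,a,B)$ bounds the value of every strategy, even one that throttles
or otherwise randomizes its bids. Indeed, let $x_q$ be the probability that the
bid in force wins $q$. Then $x$ is an average of indicators of closed sets, so
it satisfies the first two groups of constraints in~\eqref{lp}. The expected
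spend is $a\cdot x$ and the expected value is $f\cdot x$.

\begin{theorem}\label{thm:budget}
In the query language, one can compute in polynomial time two budget-constrained
campaigns, with total budget at most $B$, whose value equals the optimum of
$\mathrm{LP}(f,a,B)$. They therefore achieve the maximum value under the
budget $B$.
\end{theorem}

\begin{proof}
Compute any optimal solution $x$. Let $F$, $X$ and $y$ be as in
Lemma~\ref{lem:avg}, and let $T=\{q: x_q=1\}$. Run these campaigns:
\begin{enumerate}
\item bid on $T$, with budget $C(T)$;
\item bid on $F$, with budget $X\,C(F)$.
\end{enumerate}
The constraints $x_{q'}\le x_q$ show that $T$ and $T\cup F$ are closed. So the
first campaign wins exactly $T$, in full. The second wins $F$ and nothing
outside $T\cup F$, so it serves exactly $F$ and receives the fraction $X$ of it.
Each query $q$ is thus won in the fraction $y_q$. The budgets sum to
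$a\cdot y\le B$, and the value is $f\cdot y$, which is optimal by the lemma.
\end{proof}

The same outcome can be had without any rule for overlapping campaigns: bid on
$T\cup F$ with probability $X$, and on $T$ otherwise.

\section{Bidding in the keyword language}\label{sec:keyword}

For $s\in S$, let $\mathcal A_s$ be the family of sets that a single bid on $s$
can win, including $\emptyset$ for no bid. Among broad bids only the amounts
$c(q)$ need be considered, so $\mathcal A_s$ has at most $|Q|+2$ members and is
easily listed. The winning sets are the unions $\bigcup_{s\in S}A_s$ with
$A_s\in\mathcal A_s$.

An instance has \emph{overlap at most $d$} if each query occurs in
$\mathcal A_s$ for at most $d$ keywords $s$. This holds whenever each query
matches at most $d$ keywords. The case $d=2$ is the setting
of~\cite[Section~4.1]{EMMMN}.\footnote{The hypothesis is written there as
$|D(q)|\le2$ and explained as saying that at most two keywords match $q$
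broadly. The integer program there lets a query $q\notin S$ be won only through
$D(q)$, and a keyword only through its own bid.}

We keep from~\cite{EMMMN} the idea of discarding bids independently at random.
In place of their LP we maximize a lower bound on the profit that splits over
the keywords. Bounding a coverage cost by a sum, and reweighting cost against
value, are familiar devices in submodular optimization; see for
example~\cite{IB,NET}. Fix $\rho\in(0,1]$ and set
\[
\alpha=\frac{1-(1-\rho)^d}{d},\qquad \sigma(A)=\alpha V(A)-\rho\,C(A).
\]

\medskip\noindent\textbf{Algorithm \emph{LocalBid}}
\begin{enumerate}
\item For each keyword $s$, choose $A_s\in\mathcal A_s$ maximizing $\sigma$.
\item Independently for each $s$, place the bid that wins $A_s$ with probability
$\rho$, and otherwise place no bid on $s$.
\end{enumerate}

\begin{lemma}\label{lem:local}
If the overlap is at most $d$, then for every winning set $T^*$ the expected
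profit of LocalBid is at least $\alpha V(T^*)-d\rho\,C(T^*)$.
\end{lemma}

\begin{proof}
Suppose $q$ lies in $k_q\le d$ of the chosen sets $A_s$. It is won with
probability $1-(1-\rho)^{k_q}$. This is at most $\rho k_q$ by the union bound.
It is at least $\alpha k_q$, because the sequence $1-(1-\rho)^k$ is concave and
equals $\alpha k$ at $k=0$ and $k=d$. Write $T^*=\bigcup_sA_s^*$ with
$A_s^*\in\mathcal A_s$. The expected profit is at least
\[
\sum_{q}k_q\bigl(\alpha v(q)-\rho\,c(q)\bigr)n(q)
=\sum_s\sigma(A_s)\ \ge\ \sum_s\sigma(A^*_s)
\ \ge\ \alpha V(T^*)-d\rho\,C(T^*).
\]
The last step holds because each query of $T^*$ lies in at least one and at most
$d$ of the sets $A_s^*$.
\end{proof}

Let $V^*$ and $C^*$ be the value and cost of a bid of maximum profit. For $d=2$,
the choices $\rho=1$ and $\rho=\frac12$ give $\frac12V^*-2C^*$ and
$\frac38V^*-C^*$. These are the two bounds of~\cite[Lemma~4.2]{EMMMN}.

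\begin{theorem}\label{thm:keyword}
If the overlap is at most $2$ and $C^*\le V^*/4$, then LocalBid with
$\rho=\frac12$ earns at least $\frac16$ of the optimal profit in expectation. If
the overlap is at most $d$ and $C^*\le V^*/(4d)$, then LocalBid with
$\rho=\frac1d$ earns at least $\frac1{4d}$ of it in expectation.
\end{theorem}

\begin{proof}
For the first claim,
\[
\tfrac38V^*-C^*=\tfrac16(V^*-C^*)+\tfrac5{24}(V^*-4C^*)\ge\tfrac16(V^*-C^*).
\]
For the second, $(1-\frac1d)^d\le\frac12$ gives $\alpha\ge\frac1{2d}$. By
Lemma~\ref{lem:local} the expected profit is at least
$\frac1{2d}V^*-C^*\ge\frac1{4d}V^*\ge\frac1{4d}(V^*-C^*)$.
\end{proof}

\section{Concluding Remarks}

In the query language, the advertiser needs to know only which coordinates of an
LP optimum are $0$, which are $1$, and how much is spent on the rest. The
description of basic optimal solutions in the proof
of~\cite[Lemma~5.2]{EMMMN} is no longer needed, but it follows at once. In
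Lemma~\ref{lem:avg}, the point $x$ is a proper convex combination of the
feasible points $y$ and $x+\varepsilon(x-y)$, so if $x$ is a vertex then $x=y$.

The averaging step relies on there being a single budget, since one number $X$
cannot in general preserve two different spends. For several side constraints
see~\cite{BZ,YY}. In the keyword language we aimed only to recover the
guarantees of~\cite{EMMMN}, and have not tried to optimize the constants.

\end{document}
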